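\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\Var{\mathrm{Var}}
\newcommand\Bias{\mathrm{Bias}}
\newcommand\Cov{\mathrm{Cov}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\tr{\mathrm{tr}}
\newcommand\E{\mathbb E}
\newcommand\I{\mathcal I}
\newcommand\V{\mathcal V}
\newcommand\B{\mathcal B}
\newcommand\la{\langle}
\newcommand\ra{\rangle}
\title{Minimax risk and optimal sampling designs for the nonparametric estimation of the regression function in models with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} A regression function is observed at $n$ common points on $m$ independent units, with errors that are correlated within each unit. Benelmadani, Benhenni and Louhichi expanded the integrated mean squared error (IMSE) of a trapezoidal kernel estimator on regular designs. We first obtain such an expansion for a modified estimator, on irregular designs, under weaker smoothness conditions and with a smaller remainder. We then obtain it for the minimax risk itself over a Sobolev ball of order two, the infimum being taken over all estimators for Gaussian errors and over all linear estimators otherwise. In particular, we find the exact constant in the loss due to sampling, which is of order $m^{-2/3}n^{-2}$, in the whole range $n/m^{1/3}\to\infty$. This gives a design which is asymptotically optimal among all designs, without reference to a particular estimator.

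\section{Introduction}
In growth curve analysis and in pharmacokinetics, a mean curve $g$ has to be recovered from individuals who can be examined only a limited number of times. The usual description of such data is the regression model with repeated measurements,
\begin{equation}\label{model}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ on $[0,1]$ with autocovariance $R$. Both the estimator and the points $t_i$ have to be chosen.

Kernel estimation in Model \eqref{model} was studied by Hart and Wehrly \cite{HW} for stationary errors and by Benhenni and Rachdi \cite{BR} for nonstationary ones. Benhenni and Degras \cite{BD} treated local polynomials. The work closest to ours is that of Benelmadani, Benhenni and Louhichi \cite{BBL}. For their trapezoidal estimator, with kernel $K$, bandwidth $h$ and design points at the quantiles of a density $f$, their Theorem 1 states that the IMSE with weight $w$ is
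\begin{align}
&\frac1m\int_0^1\Big(R(x,x)-\frac h2C_K\alpha(x)\Big)w(x)\,dx+\frac{h^4B_K^2}{4}\int_0^1 (g'')^2w+\frac{V_K}{12mn^2h}\int_0^1\frac{\alpha w}{f^2}\nonumber\\
&\qquad+o\Big(h^4+\frac hm\Big)+O\Big(\frac1{n^3h}+\frac1{mn^3h^3}+\frac1{mn^2}+\frac1{n^6h^6}\Big).\label{old}
\end{align}
Here $\alpha$ is the jump of the derivative of $R$ on the diagonal, $B_K,C_K,V_K$ are constants of the kernel, and $f'',g'',K''$ are Lipschitz. The third term is itself $o(h/m)$. As their proof shows, it should be read as the excess of variance over the estimator based on continuous observation. Minimizing it leads them, when $nh^2\to\infty$ and $n/m\to\infty$, to the density proportional to $(\alpha w)^{1/3}$.

This does not tell how well $g$ can be estimated from a design, because such a term depends on the estimator. For the projection estimator of the same authors \cite{BBL2}, the corresponding term of the variance has the opposite sign. The designs of Dette, Konstantinou and Schorning \cite{DKS} are likewise attached to a particular series estimator. Optimal designs in a stronger sense are known for parametric regression, since Sacks and Ylvisaker \cite{SY}, and for independent errors, see Efromovich \cite{Ef} and Belitser \cite{Be}. For the mean of functional data, Cai and Yuan \cite{CY} and Berger, Hermann and Holzmann \cite{BHH} found minimax rates, which do not separate the terms of \eqref{old}.

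In this paper we improve \eqref{old} in two ways. First, we construct a kernel estimator for which the expansion holds, boundary regions included, for every $g$ with $g''\in L^2$ and every design of mesh $o(h)$, and without the $O(\cdot)$ remainder. Second, and this is the main result, we determine the three terms for the minimax risk. Let $r_m(T)$ be the minimax IMSE over the class $\int (g'')^2w\le Q$ for a design $T$, and $r_m(\infty)$ its value under continuous observation. With $c^3=\frac2{3\pi Q}\int\alpha w$, we prove for nondegenerate Gaussian errors that
\begin{align*}
r_m(\infty)&=\frac1m\int_0^1R(x,x)w(x)\,dx-3Qc^4m^{-4/3}+o(m^{-4/3}),\\
\inf_{\mathrm{Card}\,T=n}r_m(T)-r_m(\infty)&\sim\frac{2}{45\pi c}\Big(\int_0^1(\alpha w)^{1/3}\Big)^3\frac1{m^{2/3}n^2},
\end{align*}
whenever $m\to\infty$ and $n/m^{1/3}\to\infty$. The gain $3Qc^4$ is strictly larger than the one given by \eqref{old} for any nonnegative kernel.

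The first formula is the counterpart of the second order minimax theorems of Golubev and Levit \cite{GL} for distribution functions and of Gasparyan \cite{Ga} for Poisson processes. Like them, it rests on the filter and the Gaussian priors of Pinsker \cite{Pi}. We know of no earlier version of the second formula. Its right-hand side can be arbitrarily small compared with the remainder in the first one, so it cannot be obtained by subtracting two expansions, even with a rate in Pinsker's theorem such as that of Allard \cite{Al}. We shall instead differentiate the minimax risk with respect to the Fisher information operator.

The plan is the following. Section 2 introduces the estimator and the assumptions. Section 3 states the results on the bias, the variance, the IMSE, the minimax risk and the optimal design. Section 4 compares the constants with those of the trapezoidal estimator. The proofs are in Section 5, and two technical lemmas are in the Appendix.

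\section{Model and estimator}
We consider Model \eqref{model} with $g$ in the Sobolev space $W^2$ of functions having an absolutely continuous derivative and $g''\in L^2=L^2([0,1])$. We put $\overline Y=\frac1m\sum_jY_j$ and
\[\IMSE(\hat g)=\int_0^1\E\big(\hat g(x)-g(x)\big)^2w(x)\,dx,\]
where $w\ge0$ is continuous. For $Q>0$ and a continuous function $v>0$ on $[0,1]$, let
\[\mathcal G=\Big\{g\in W^2:\ \int_0^1(g'')^2v\le Q\Big\}.\]
We write $\la\cdot,\cdot\ra$ for the inner product of $L^2$, and $\|\cdot\|$ for its norm and for the operator norm. A function is identified with the corresponding multiplication operator.

\subsection{Estimator and sampling design}
\begin{definition}
A design is a set $T=\{0=t_1<\dots<t_n=1\}$. Its cells are the intervals $]t_i,t_{i+1}[$. We denote by $\delta_T(t)$ the length of the cell containing $t$, and by $\delta=\max\delta_T$ the mesh. The index $T=\infty$ refers to the observation of the $Y_j$ on the whole of $[0,1]$.
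\end{definition}

Let $I_T$ be the piecewise linear interpolation on $T$, and $\ell$ the affine interpolation at $0$ and $1$. Let $P_N$ be the orthogonal projection on the span of $\sin(\pi kt)$, $1\le k\le N$. For an even function $\varphi$ on $\mathbb R$ and $a>0$, put
\begin{equation}\label{refl}
\varphi^{[a]}(x,t)=\frac1a\sum_{j\in\mathbb Z}\Big\{\varphi\Big(\frac{x-t+2j}a\Big)-\varphi\Big(\frac{x+t+2j}a\Big)\Big\}.
\end{equation}
This kernel acts by convolution on the odd $2$-periodic extension of a function. It therefore multiplies $\sin(\pi kt)$ by $\widehat\varphi(\pi ka)$, where $\widehat\varphi(z)=\int\varphi(y)e^{izy}dy$. Reflection as a boundary correction is a familiar idea, see Hall and Wehrly \cite{HaW}.

\begin{definition}
Let $K$ be a kernel and let $h_x=hH(x)$ be a local bandwidth, where $H>0$ is a fixed continuous function on $[0,1]$. Put $\Phi_x(t)=K^{[h_x]}(x,t)$, $y=I_T\overline Y-\ell\overline Y$ and $N=\lceil(h\delta)^{-1/2}\rceil$. The estimators based on continuous and on discrete observations are
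\begin{align*}
\hat g_\infty(x)&=\ell\overline Y(x)+\la\Phi_x,\overline Y-\ell\overline Y\ra,\\
\hat g_T(x)&=\ell\overline Y(x)+\la\Phi_x,\,P_Ny+I_T(y-P_Ny)\ra.
\end{align*}
\end{definition}
Thus $\hat g_T$ smooths a pilot fit to which its interpolated residuals have been added. It uses neither $R$ nor a design density.

\subsection{Assumptions}
The first three assumptions are those of \cite{BBL}. The last one is needed only for the minimax results.
\begin{itemize}
\item[(A)] $R$ is continuous on $[0,1]^2$.
\item[(B)] The one-sided derivatives $R^{(0,1)}(t,t^\pm)$ exist and are continuous, and the jump $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is not identically zero.
\item[(C)] The partial derivatives of $R$ of order at most two are continuous and bounded off the diagonal.
\item[(D)] $K$ is even and Lipschitz on $\mathbb R$, with $\int K=1$. There is an even continuous function $\psi$ with $\psi'(y)=-\int_y^\infty K$ for $y>0$, and $|K|+|K'|+|\psi|+|\psi'|\le C/(1+y^2)$ almost everywhere.
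\item[(E)] $\alpha$ and $w$ are positive on $[0,1]$, and $\Var(\int_0^1\phi\,d\varepsilon)>0$ for every nonzero $\phi\in L^2$ with $\int_0^1\phi=0$.
\end{itemize}
The integral in (E) is a mean square integral, see \eqref{cov} below. We define
\[B_K=2\int\psi,\qquad C_K=4\psi(0)-2\int(\psi')^2,\qquad V_K=\int K^2 .\]

\begin{example}
Assumptions (A), (B), (C) and the conditions on $R$ in (E) hold for $R(s,t)=\int_0^{\min(s,t)}\alpha$ with $\alpha>0$ of class $C^1$, in particular for the Wiener process. The conditions on $R$ in (E) also hold for any stationary process which satisfies (A)--(C) and has a spectral density, such as the Ornstein--Uhlenbeck process. Indeed, the Fourier transform of $\phi$ is entire, hence nonzero almost everywhere.
\end{example}

\begin{example}\label{kernels}
\begin{enumerate}
\item Every even Lipschitz kernel supported in $[-1,1]$ satisfies (D). Integration by parts gives $B_K=\int y^2K(y)dy$ and $C_K=\iint|y-z|K(y)K(z)dydz$, which are the constants in \eqref{old}.
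\item Pinsker's kernel $K^*(y)=2(\sin y-y\cos y)/(\pi y^3)$ has $\widehat{K^*}(z)=(1-z^2)_+$ and $\widehat\psi(z)=\min(1,z^{-2})$. It satisfies (D), since $K^*,(K^*)',\psi,\psi'$ are bounded and the second derivatives of their Fourier transforms are finite measures. Its constants are $B_{K^*}=2$, $C_{K^*}=16/(3\pi)$ and $V_{K^*}=8/(15\pi)$.
\end{enumerate}
\end{example}

\section{Asymptotic results}
We begin with the bias and the variance. In the next three statements $h\to0$ and $\delta/h\to0$, while $m\ge1$ is arbitrary.

\begin{proposition}\label{bias}
Suppose that (D) holds. For every $g\in W^2$,
\[\Big\|\Bias(\hat g_\infty)-\frac{B_K}2h^2H^2g''\Big\|=o(h^2),\qquad\|\Bias(\hat g_T)-\Bias(\hat g_\infty)\|=o(\delta^2).\]
\end{proposition}

\begin{proposition}\label{variance}
Suppose that (A)--(D) hold. Then
\begin{align*}
\int_0^1\Var(\hat g_\infty)\,w&=\frac1m\int_0^1\Big(R(x,x)-\frac{h_x}2C_K\alpha(x)\Big)w(x)\,dx+o\Big(\frac hm\Big),\\
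\int_0^1\big(\Var(\hat g_T)-\Var(\hat g_\infty)\big)w&=\frac{V_K}{12mh}\int_0^1\frac{\alpha w}H\,\delta_T^2+o\Big(\frac{\delta^2}{mh}\Big).
\end{align*}
\end{proposition}

These propositions lead to the following sharpening of \eqref{old}.

\begin{theorem}\label{imse}
Suppose that (A)--(D) hold. For every $g\in W^2$,
\begin{align}
\IMSE(\hat g_\infty)&=\frac1m\int_0^1\Big(R(x,x)-\frac{h_x}2C_K\alpha(x)\Big)w(x)\,dx\nonumber\\
&\qquad+\frac{h^4B_K^2}4\int_0^1H^4(g'')^2w+o\Big(h^4+\frac hm\Big),\nonumber\\
\IMSE(\hat g_T)&=\IMSE(\hat g_\infty)+\frac{V_K}{12mh}\int_0^1\frac{\alpha w}H\,\delta_T^2+o\Big(\frac{\delta^2}{mh}+\delta^2h^2\Big).\label{diff}
\end{align}
Formula \eqref{diff} remains true when each IMSE is replaced by its supremum over $\mathcal G$.
\end{theorem}
For $H=1$ and the quantiles of a continuous positive density $f$, we have $n\delta_T\to1/f$ and we recover the three terms of \eqref{old}. When $h\asymp m^{-1/3}$, the remainder in \eqref{diff} is then negligible with respect to the design term as soon as $nh\to\infty$.

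We turn to the best possible values of these terms. Put
\[r_m(T)=\inf_{\hat g}\ \sup_{g\in\mathcal G}\IMSE(\hat g),\]
where $\hat g$ runs over all measurable estimators based on the observations on $T$. They may depend on $R$, $Q$, $v$ and $w$. Let $r^L_m(T)$ be the same infimum over the linear estimators. These are $\sum_ia_i(x)\overline Y(t_i)$ for finite $T$, and $a_0(x)\overline Y(0)+\int a_1(x,t)\,d\overline Y(t)$ for $T=\infty$, with square integrable coefficients. Finally, let
\[c=\Big(\frac2{3\pi Q}\int_0^1\alpha\,w^{3/4}v^{1/4}\Big)^{1/3},\qquad q=\alpha\,w^{5/4}v^{-1/4}.\]

\begin{theorem}[Minimax risk]\label{main}
Suppose that (A), (B), (C) and (E) hold and that $\varepsilon$ is Gaussian. Let $m\to\infty$, and let $T=T_m$ be any sequence of designs with $m^{1/3}\delta\to0$. Then
\begin{align}
r_m(\infty)&=\frac1m\int_0^1R(x,x)w(x)\,dx-3Qc^4m^{-4/3}+o(m^{-4/3}),\label{second}\\
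r_m(T)&=r_m(\infty)+\frac2{45\pi c}\,m^{-2/3}\Big(\int_0^1q\,\delta_T^2+o(\delta^2)\Big).\label{third}
\end{align}
The same two formulas hold for $r^L_m$, without the Gaussian assumption. They also hold for the suprema over $\mathcal G$ of $\IMSE(\hat g_\infty)$ and $\IMSE(\hat g_T)$ when
\begin{equation}\label{choice}
K=K^*,\qquad h_x=c\,\big(v(x)/w(x)\big)^{1/4}m^{-1/3}.
\end{equation}
\end{theorem}

There is no lower bound on $\delta$ in this theorem. We can now solve the design problem. Let $r_{m,n}$ be the infimum of $r_m(T)$ over all sets $T\subset[0,1]$ of $n$ points, whether or not they contain $0$ and $1$.

\begin{corollary}[Optimal design]\label{design}
Suppose that (A), (B), (C) and (E) hold, that $\varepsilon$ is Gaussian and that $m\to\infty$. Let $F^*$ be the distribution function of $f^*=q^{1/3}/\int_0^1q^{1/3}$.
\begin{enumerate}
\item If $n/m^{1/3}\to\infty$, then
\[r_{m,n}-r_m(\infty)\sim\frac2{45\pi c}\Big(\int_0^1q^{1/3}\Big)^3\frac1{m^{2/3}n^2}.\]
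This equivalent is attained by the design $t_i=(F^*)^{-1}\big(\frac{i-1}{n-1}\big)$. For every sequence of designs attaining it, the empirical distribution of the points converges to $F^*$.
\item We have $r_{m,n}-r_m(\infty)=o(m^{-4/3})$ if and only if $n/m^{1/3}\to\infty$.
\end{enumerate}
The same holds for linear estimators, without the Gaussian assumption.
\end{corollary}

\begin{remark}
If $v=w$, then $f^*\propto(\alpha w)^{1/3}$. The density found in \cite{BBL} for one estimator and among regular designs is then optimal over all estimators and all designs. If $v$ is not proportional to $w$, that density is not optimal. For the usual Sobolev ball, $v=1$, the optimal density is proportional to $\alpha^{1/3}w^{5/12}$.
\end{remark}

\begin{remark}
The estimator \eqref{choice} is minimax up to $o(m^{-4/3})$, and it loses asymptotically as much through sampling as the minimax risk does. We do not claim that it is minimax up to $o(m^{-2/3}\delta^2)$. Nor do we compute the constants when $n=O(m^{1/3})$.
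\end{remark}

\section{Comparison with the trapezoidal estimator}
Take $v=w$, a constant bandwidth and a function with $\int(g'')^2w=Q$, and put $\bar\alpha=\int\alpha w$. In \eqref{old}, as in Theorem \ref{imse}, the best bandwidth satisfies $h^3=C_K\bar\alpha/(2B_K^2Qm)$. The terms which follow $m^{-1}\int R(x,x)w(x)dx$ are then
\[-\gamma_1(K)\,\frac{\bar\alpha^{4/3}}{Q^{1/3}m^{4/3}}+\gamma_2(K)\,\frac{Q^{1/3}}{\bar\alpha^{1/3}m^{2/3}n^2}\int_0^1\frac{\alpha w}{f^2},\]
with $\gamma_1(K)=\frac34\big(C_K^2/(4B_K)\big)^{2/3}$ and $\gamma_2(K)=\frac1{12}V_K(2B_K^2/C_K)^{1/3}$. The table compares $K^*$ with the kernel used in the simulations of \cite{BBL}.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Kernel&$B_K$&$C_K$&$V_K$&gain $\gamma_1$&cost $\gamma_2$\\\hline
$\frac{15}{16}(1-y^2)_+^2$&$1/7$&$100/231$&$5/7$&$0.357$&$0.0271$\\\hline
$K^*$&$2$&$16/(3\pi)$&$8/(15\pi)$&$0.380$&$0.0237$\\\hline
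\end{tabular}
\end{center}
Both terms are improved. Moreover, no nonnegative kernel reaches the minimax gain. Indeed, if $F_K$ is its distribution function, the Cauchy--Schwarz inequality gives the classical bound
\[C_K=2\int y\,(2F_K(y)-1)K(y)\,dy\le2\sqrt{B_K/3},\]
so that $\gamma_1(K)\le(3\pi^2/32)^{2/3}\gamma_1(K^*)<0.95\,\gamma_1(K^*)$.

\section{Proofs}
\subsection{Notation and preliminary identities.}
The letter $C$ denotes constants independent of $m$, $h$ and $T$. Let $\V=\V_\infty$ be the space of absolutely continuous $u$ with $u'\in L^2$ and $u(0)=u(1)=0$, and let $\V_T=I_T\V$. Let $Gf\in\V$ be the solution of $-u''=f$, and $G_x(t)=\min(x,t)-xt$ the kernel of $G$. The operator $G_T=(1-I_T)G$ solves the same Dirichlet problem on each cell. Hence it is symmetric, and
\begin{equation}\label{GT}
\|G_Tf\|\le\delta^2\|f\|,\qquad\|(G_Tf)'\|\le\delta\|f\|.
\end{equation}

For $u\in\V$ put
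\[\xi(u)=-\int_0^1u'\,d\varepsilon,\qquad Z(u)=-\int_0^1u'\,d\overline Y,\qquad b(u,z)=\Cov(\xi(u),\xi(z)).\]
Then $\E Z(u)=\la g'',u\ra$ and $\Var\,Z(u)=b(u,u)/m$. By (A)--(C), $R^{(0,1)}(x,t)$ is Lipschitz on each side of the diagonal. Across the diagonal it jumps by $\alpha$ in the variable $x$ and by $-\alpha$ in the variable $t$. If $R_1$ denotes the operator with the bounded kernel $R^{(1,1)}$, this gives
\begin{equation}\label{cov}
\begin{aligned}
b(u,z)&=\la(\alpha+R_1)u',z'\ra,\\
Lu(x):=\Cov(\varepsilon(x),\xi(u))&=-\alpha(x)u(x)+\int_0^1R^{(0,2)}(x,t)u(t)\,dt.
\end{aligned}
\end{equation}
These formulas are obtained first when $u',z'$ are step functions. They extend by continuity, which also defines the integrals.

Put $k_x=h_x^2\psi^{[h_x]}(x,\cdot)$. Since $\widehat\psi(z)=(1-\widehat K(z))/z^2$, a comparison of sine coefficients shows that $k_x=G_x-G\Phi_x$. Both $k_x$ and $\Phi_x$ belong to $\V$. As $|x\pm t+2j|\ge\max(|x-t|,2|j|-2)$, Assumption (D) gives
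\begin{equation}\label{decay}
h|\Phi_x(t)|+h^2|\Phi_x'(t)|+h^{-1}|k_x(t)|+|k_x'(t)|\le\frac C{1+(x-t)^2/h^2}.
\end{equation}
If $x$ or $t$ is fixed in $]0,1[$, only the term $\varphi((x-t)/a)$ of \eqref{refl} contributes to these four quantities as $h\to0$, the others adding up to $O(h^2)$. By \eqref{decay} and Schur's test, the operators $\Phi f(x)=\la\Phi_x,f\ra$ and $\mathcal Kf(x)=\la k_x,f\ra$ satisfy
\begin{equation}\label{schur}
\|\Phi\|\le C,\qquad\|\mathcal K\|\le Ch^2,\qquad\|(\mathcal K^*f)'\|\le Ch\|f\|.
\end{equation}

Integration by parts gives $Z(G_x)=\ell\overline Y(x)-\overline Y(x)$ and $Z(Gf)=-\la f,\overline Y-\ell\overline Y\ra$. Since $Z(I_Tu)=-\int u'\,d(I_T\overline Y)$, it also gives $Z(I_TGf)=-\la f,y\ra$. Using $(1-I_T)P_N=G_TG^{-1}P_N$, we get
\[\la\Phi_x,(1-I_T)P_Ny\ra=\la G^{-1}P_NG_T\Phi_x,y\ra=-Z(I_TP_NG_T\Phi_x).\]
Consequently, with $\Omega=1-I_TP_N$ and $e_x=\Omega G_T\Phi_x$,
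\begin{equation}\label{rep}
\hat g_\infty(x)=\overline Y(x)+Z(k_x),\qquad\hat g_T(x)=\hat g_\infty(x)+Z(e_x).
\end{equation}
Note that $Nh\to\infty$ and $N\delta\to0$. By \eqref{GT}, $\|\Omega-(1-P_N)\|\le(\pi N\delta)^2\to0$. Hence $\|\Omega\|$ is bounded and $\|\Omega^*f\|\to0$ for each $f\in L^2$. Moreover, for a fixed continuous function $\chi$,
\begin{equation}\label{omega}
\|\Omega^*(\chi u)\|\le o(1)\,(\|u\|+h\|u'\|)\quad\text{uniformly in }u\in\V.
\end{equation}
For Lipschitz $\chi$ this follows from $\|(1-P_N)(\chi u)\|\le\|(\chi u)'\|/N$. The general case follows by uniform approximation.

\subsection{Proof of Proposition \ref{bias}.}
By \eqref{rep}, the bias of $\hat g_\infty$ is $\mathcal Kg''$. If $f$ is continuous, $h^{-2}\mathcal Kf(x)$ converges boundedly on $]0,1[$ to $H(x)^2f(x)\int\psi$. By \eqref{schur} and density, the convergence holds in $L^2$ for every $f\in L^2$. This is the first assertion. The difference of the two biases is $\mathcal Eg''$, where $\mathcal E=\Phi G_T\Omega^*$. Its norm is at most $C\delta^2\|\Omega^*g''\|=o(\delta^2)$. $\Box$

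\subsection{Proof of Proposition \ref{variance}.}
By \eqref{decay}, $\int|k_x|=O(h^2)$ and $\int|k_x'|=O(h)$. Thus \eqref{cov} and \eqref{rep} yield
\[m\Var(\hat g_\infty(x))=R(x,x)-2\alpha(x)k_x(x)+\int_0^1\alpha\,(k_x')^2+O(h^2).\]
On $]0,1[$ we have, boundedly, $k_x(x)/h_x\to\psi(0)$ and $h_x^{-1}\int\alpha(k_x')^2\to\alpha(x)\int(\psi')^2$. This proves the first formula.

The definition of $\hat g_\infty$, \eqref{cov} and $\int|\Phi_x|\le C$ give
\[m\Cov(\hat g_\infty(x),Z(e_x))=\ell(Le_x)(x)+\la\Phi_x,Le_x-\ell(Le_x)\ra=-\la\alpha\Phi_x,e_x\ra+O(\|e_x\|).\]
We have $\|\Phi_x\|+h\|\Phi_x'\|\le Ch^{-1/2}$. Hence $\|e_x\|\le C\delta^2h^{-1/2}$ and, by \eqref{omega},
\[\la\alpha\Phi_x,e_x\ra=\la\Omega^*(\alpha\Phi_x),G_T\Phi_x\ra=o(\delta^2/h),\]
uniformly in $x$. Furthermore, $\|(G_T\Phi_x)'\|\le C\delta h^{-1/2}$, while
\[\|(I_TP_NG_T\Phi_x)'\|\le\|(P_NG_T\Phi_x)'\|\le CN\delta^2h^{-1/2}=o(\delta h^{-1/2}).\]
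It follows that
\[m\big(\Var(\hat g_T(x))-\Var(\hat g_\infty(x))\big)=b(G_T\Phi_x,G_T\Phi_x)+o(\delta^2/h).\]
Lemma \ref{interp} in the Appendix completes the proof. $\Box$

\subsection{Proof of Theorem \ref{imse}.}
For a fixed $g$, it suffices to combine the two propositions. For the supremum, note that the variances do not depend on $g$. The maximal integrated squared bias of $\hat g_T$ is
\[Q\,\big\|w^{1/2}(\mathcal K+\mathcal E)v^{-1}(\mathcal K+\mathcal E)^*w^{1/2}\big\|,\]
and that of $\hat g_\infty$ is obtained by deleting $\mathcal E$. Now $\|\mathcal E\|^2=O(\delta^4)=o(\delta^2h^2)$. By \eqref{schur} and \eqref{omega}, $\|\mathcal Ev^{-1}\mathcal K^*\|=o(\delta^2h^2)$ as well. $\Box$

\subsection{Proof of Theorem \ref{main}.}
The risk of a linear estimator depends on the errors only through $R$, so we may take $\varepsilon$ Gaussian throughout. We put $p=m^{1/3}$ and use the choice \eqref{choice}, with $h=1/p$ and $H=c(v/w)^{1/4}$. The Hilbert--Schmidt and trace norms are denoted by $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$.

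The proof has seven steps. The first three reduce the problem to a Gaussian shift model and treat the linear risk to the second order. The next two describe the least favourable priors and bound the gain of nonlinear estimators. The last two compute the effect of a small change of the information.

\medskip\noindent\textbf{First step: reduction to a Gaussian shift model.}
Since $R_1$ is compact, (E) implies $b(u,u)\asymp\|u'\|^2$ on $\V$. For $T$ finite or infinite, define $J_Tf\in\V_T$ by
\[b(J_Tf,u)=\la f,u\ra\quad\text{for all }u\in\V_T,\]
and write $J=J_\infty$. If $u\in W^2\cap\V$, then $\xi(u)=\int u''\varepsilon+u'(0)\varepsilon(0)-u'(1)\varepsilon(1)$. By \eqref{cov}, $b(u,z)=\la\mathcal Au,z\ra$ for $z\in\V$, where $\mathcal Au=-\alpha u''+R_2u$ and
\[R_2u(t)=\int_0^1R^{(0,2)}(x,t)u''(x)\,dx+u'(0)R^{(0,2)}(0,t)-u'(1)R^{(0,2)}(1,t).\]
The map $\mathcal A:W^2\cap\V\to L^2$ is an injective compact perturbation of an isomorphism. It is thus invertible, and its inverse is $J$. As $J_Tf$ is the $b$-orthogonal projection of $Jf$ on $\V_T$, \eqref{GT} gives
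\begin{equation}\label{galerkin}
0\le\la f,(J-J_T)f\ra=\min_{z\in\V_T}b(Jf-z,Jf-z)\le C\delta^2\|f\|^2.
\end{equation}

Let $\phi_x=(1-x)R^{(0,2)}(0,\cdot)+xR^{(0,2)}(1,\cdot)$, so that $\Cov(\ell\varepsilon(x),\xi(u))=\la\phi_x,u\ra$. The random affine function $\hat a_T(x)=\ell\overline Y(x)-Z(J_T\phi_x)$ is then independent of $(Z(u))_{u\in\V_T}$. Together they are equivalent to the sufficient statistic $\overline Y|_T$. Put $a=\E\hat a_T$ and $\sigma_T^2=m\int\Var(\hat a_T)w$. By \eqref{galerkin},
\begin{equation}\label{sigma}
\sigma_T^2-\sigma_\infty^2=\int_0^1\la\phi_x,(J-J_T)\phi_x\ra w(x)\,dx=O(\delta^2).
\end{equation}
We now normalize. Let $\theta=(pv)^{1/2}g''$ and
\[\I_T=p^2v^{-1/2}J_Tv^{-1/2},\qquad\Gamma_T\theta(x)=p^2w(x)^{1/2}\la J_T\phi_x-G_x,v^{-1/2}\theta\ra.\]
Since $g=\ell g-Gg''$, we have $w^{1/2}(g-a)=p^{-5/2}\Gamma_T\theta$. As $g$ runs over $\mathcal G$, the pair $(a,\theta)$ runs over the product of the space of affine functions and the ball $\Theta=\{\|\theta\|^2\le Qp\}$. By the Cameron--Martin formula, the variable $X$ defined by $\la X,f\ra=p^{5/2}Z(J_Tv^{-1/2}f)$ is sufficient for $(Z(u))_{u\in\V_T}$. It has the form $X=\I_T\theta+\I_T^{1/2}\zeta$, where $\zeta$ is a white noise.

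Write $\I=\I_\infty$ and $\Gamma=\Gamma_\infty$. Since $J\le CG$, the $k$-th eigenvalue of $\I$ is at most $Cp^2/k^2$. Moreover,
\[\la J\phi_x-G_x,f\ra=\Cov\big(\ell\varepsilon(x)-\xi(G_x),\xi(Jf)\big)=LJf(x).\]
Thus $\Gamma=\widetilde L\I$, where $\widetilde L=w^{1/2}Lv^{1/2}$ is a fixed bounded operator. By \eqref{galerkin}, for a suitable constant $C_0$,
\begin{equation}\label{lambda}
\begin{gathered}
M:=\I-\I_T\ge0,\qquad\mathrm{rank}(\Gamma-\Gamma_T)\le2,\\
\|M\|+\|\Gamma-\Gamma_T\|+\|\Gamma_T-\widetilde L\I_T\|\le\lambda:=C_0p^2\delta^2\to0 .
\end{gathered}
\end{equation}

More generally, for $\I'\ge0$ of trace class and $\Gamma'$ compact, we call \emph{problem} $(\I',\Gamma')$ the estimation of $\Gamma'\theta$ from $X=\I'\theta+(\I')^{1/2}\zeta$ under squared loss. The Bayes risk of a prior $\nu$ is
\[\B(\nu;\I',\Gamma')=\tr(\Gamma'\Sigma\Gamma'^*),\qquad\Sigma=\E\big[(\theta-\E[\theta|X])^{\otimes2}\big].\]
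It decreases when $\I'$ increases, because information operators add for independent observations. Let $\rho(T)$ be the supremum of $\B(\nu;\I_T,\Gamma_T)$ over the priors on $\Theta$. Let $\rho^L(T)$ be its supremum over the priors $\mathcal N(0,S)$ with $\tr S\le Qp$.

The ball $\Theta$ is weakly compact. Estimators may be restricted to take values in the compact convex set $\Gamma_T\Theta$. Their risk functions are then weakly continuous, because $\Gamma_T$ and $\I_T^{1/2}$ are compact. We use the minimax theorem of Fan \cite{Fan}: the infimum and the maximum commute for a function which is convex in one variable, and concave and upper semicontinuous in the other, the latter ranging over a compact convex set. It shows that $\rho(T)$ is attained and equals the minimax risk over $\Theta$.

For the prior $\mathcal N(0,S)$ we have $\Sigma=(1+S\I_T)^{-1}S$. The Bayes estimator is $\Gamma_T\Sigma X$, and its bias is $-U_S\theta$, where
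\[U_S=\Gamma_T(1+S\I_T)^{-1},\qquad\Gamma_T\Sigma=U_SS.\]
The Bayes risk is an infimum, over linear estimators, of weak$^*$ continuous affine functions of $S$. Hence $\rho^L(T)$ is attained at some $S$. The derivative of the Bayes risk from $S$ towards another admissible $S'$ is $\tr(U_S(S'-S)U_S^*)$, which must be nonpositive. Therefore
\begin{equation}\label{saddle}
\tr(U_SSU_S^*)=Qp\|U_S\|^2 .
\end{equation}
In particular, the linear estimator $\Gamma_T\Sigma X$ has maximal risk $\rho^L(T)$ on $\Theta$. We conclude that
\begin{equation}\label{reduction}
r_m(T)=\frac{\sigma_T^2}m+p^{-5}\rho(T),\qquad r^L_m(T)=\frac{\sigma_T^2}m+p^{-5}\rho^L(T).
\end{equation}
For the upper bounds, estimate $a$ by $\hat a_T$. For the lower bounds, give $a$ an independent Gaussian prior whose variance tends to infinity, so that the two Bayes risks add. In the linear case we also use the following fact. A linear estimator with finite maximal risk is unbiased for affine functions, so its risk is a constant plus a nonnegative quadratic form in $\theta$. Its maximal risk thus dominates its average risk under any prior with $\E\|\theta\|^2\le Qp$.

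\medskip\noindent\textbf{Second step: a reference estimator.}
We have $\hat g_\infty(x)=\hat a_\infty(x)+Z(u_x)$ with $u_x=J\phi_x-G\Phi_x$. In the problem $(\I,\Gamma)$, this is the estimator $DX$, where $D$ has the kernel
\begin{equation}\label{D}
D(x,t)=\sqrt{w(x)v(t)}\,\mathcal Au_x(t)=-\sqrt{w(x)v(t)}\,\alpha(t)\Phi_x(t)+O(1).
\end{equation}
Here we used $|R_2u|\le C\int|u''|$. Its bias is $-U\theta$, where $U=\Gamma-D\I=(\widetilde L-D)\I$ has the kernel
\begin{equation}\label{U}
U(x,t)=-p^2\sqrt{w(x)/v(t)}\,k_x(t)=-c^2\sqrt{v(x)/v(t)}\,\psi^{[h_x]}(x,t).
\end{equation}
By \eqref{decay} and Lemma \ref{norm} in the Appendix,
\begin{equation}\label{Dbounds}
\|D\|\le C,\qquad\|D\|_{HS}^2\le Cp,\qquad\|U\|\le c^2+o(1).
\end{equation}
The maximal risk of $DX$ is thus at most $\rho_0+o(p)$, where $\rho_0=c^4Qp+\tr(D\I D^*)$. Since $\frac12C_{K^*}\int\alpha wH=4Qc^4$, Proposition \ref{variance} gives
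\begin{equation}\label{rho0}
\frac{\sigma_\infty^2}m+p^{-5}\rho_0=\frac1m\int_0^1R(x,x)w(x)\,dx-3Qc^4p^{-4}+o(p^{-4}).
\end{equation}

We need one more property of $D$. There is a function $\varpi$, with $\varpi(\tau)\to0$ as $\tau\to0$, such that for any orthogonal projections $P=P_m$,
\begin{equation}\label{tail}
\|\I P\|\le2\tau\quad\Longrightarrow\quad\limsup p^{-1/2}\|DP\|_{HS}\le\varpi(\tau).
\end{equation}
Indeed, for $u\in\V$ we have $\la v^{-1/2}u,Pf\ra=b(u,Jv^{-1/2}Pf)$. The Cauchy--Schwarz inequality for $b$ gives $\|P(v^{-1/2}u)\|^2\le2\tau p^{-2}b(u,u)$. Take $u=\chi\Phi_x$, where $\chi$ is Lipschitz and $|\chi-\alpha v|\le\epsilon$, so that $b(u,u)\le C_\epsilon p^3$. By \eqref{D}, $\|DP\|_{HS}^2\le C\epsilon^2p+C_\epsilon\tau p+C$. This proves \eqref{tail}.

\medskip\noindent\textbf{Third step: the lower bound for linear estimators.}
For $T=\infty$, a linear estimator which is unbiased for affine functions has the form $\overline Y(x)+Z(z_x)$ with $z_x\in\V$. Fix $\epsilon\in\,]0,1[$ and a partition of $[0,1]$ into equal intervals $\Delta$. Let $\alpha_\Delta=(1-\epsilon)\min_\Delta\alpha$, and let $h_\Delta$ be the value of $h_x$ at the midpoint of $\Delta$. Let $(\varphi_{\Delta,k})_{k\ge0}$ be the orthonormal cosine basis of $L^2(\Delta)$, with frequencies $\omega_k=\pi k/|\Delta|$. As $m\to\infty$,
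\begin{equation}\label{sums}
\sum_k(h_\Delta^{-2}-\omega_k^2)_+\sim\frac{2|\Delta|}{3\pi h_\Delta^3},\qquad\sum_k\min(h_\Delta^2,\omega_k^{-2})\sim\frac{2|\Delta|h_\Delta}\pi.
\end{equation}
Let the coefficients $\la g'',\varphi_{\Delta,k}\ra$ be independent centered Gaussian variables, with variances $m^{-1}\alpha_\Delta(h_\Delta^{-2}-\omega_k^2)_+$. Since $\frac2{3\pi}\int\alpha vH^{-3}=Q$, we have $\E\int(g'')^2v\le Q$ if the partition is fine enough and $m$ is large.

Approximating $R^{(1,1)}$ in $L^2([0,1]^2)$ by a smooth kernel and integrating by parts, we get $b(z,z)\ge(1-\epsilon)\int\alpha(z')^2-C_\epsilon\|z\|^2$. Also $\int_\Delta(z')^2=\sum_k\omega_k^2\la z,\varphi_{\Delta,k}\ra^2$. Put
\[\mathcal Q(z)=\sum_{\Delta,k}\alpha_\Delta\max(h_\Delta^{-2},\omega_k^2)\la z,\varphi_{\Delta,k}\ra^2,\]
which is at least a positive constant times $p^2\|z\|^2$. For $x\in\Delta$, $z=z_x$ and large $m$, the mean squared error at $x$ averaged over the prior satisfies
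\begin{align*}
m\,\E(\hat g(x)-g(x))^2-R(x,x)&=2Lz(x)+b(z,z)+m\,\E\la g'',z\ra^2\\
&\ge-2\alpha(x)z(x)+\mathcal Q(z)-C_\epsilon\|z\|^2-C\|z\|\\
&\ge-2\alpha(x)z(x)+(1-\epsilon)\mathcal Q(z)-O(p^{-2})\\
&\ge-\frac{\alpha(x)^2}{(1-\epsilon)\alpha_\Delta}\sum_k\varphi_{\Delta,k}(x)^2\min(h_\Delta^2,\omega_k^{-2})-O(p^{-2}).
\end{align*}
In the last line we expanded $z(x)$ in its cosine series and minimized in each coefficient. Multiply by $p\,w(x)$, integrate and use \eqref{sums}. Let $m\to\infty$, then refine the partition, then let $\epsilon\to0$. The lower bound becomes $-\frac2\pi\int\alpha wH=-3Qc^4$. Together with \eqref{rho0}, this proves \eqref{second} for $r_m^L$ and for $\hat g_\infty$. The assertion on $\hat g_T$ follows from Theorem \ref{imse}, because $V_{K^*}/12=2/(45\pi)$ and $\alpha w/H=q/c$.

Since $r^L_m(T)\ge r_m^L(\infty)$, \eqref{sigma} and \eqref{reduction} also give
\begin{equation}\label{lower}
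\rho^L(T)\ge\rho_0-o(p),\qquad\rho^L(\infty)\ge\rho_0-o(p).
\end{equation}

\medskip\noindent\textbf{Fourth step: nearly least favourable priors.}
Consider a sequence of problems with $\|\I'-\I\|+\|\Gamma'-\Gamma\|\to0$. We call a sequence of priors $\nu$ \emph{nearly least favourable} if $\E\|\theta\|^2\le Qp$ and $\B(\nu;\I',\Gamma')\ge\rho_0-o(p)$.

\begin{lemma}\label{near}
Let $\nu$ be nearly least favourable, with Bayes estimator $\hat y=\Gamma'\E[\theta|X]$.
\begin{itemize}
\item[(a)] $\E\|\hat y-DX\|^2=o(p)$ and $\E\|U\theta\|^2=c^4Qp+o(p)$.
\item[(b)] $\|(\Gamma'\Sigma-D)(\I')^{1/2}\|_{HS}^2=o(p)$.
\item[(c)] Let $\tau>0$ be fixed, and let $P$ be orthogonal projections with $\|\I P\|\le2\tau$. For large $m$, $\E\|P\theta\|^2\le C\tau^2p$ and $\|\Gamma'\Sigma P\|_{tr}\le C\tau p$, where $C$ does not depend on $\tau$.
\end{itemize}
\end{lemma}
\textbf{Proof.} By \eqref{Dbounds}, $\|\Gamma'-D\I'-U\|\to0$ and $\tr(D(\I'-\I)D^*)=o(p)$. Computing the average risk of $DX$ in two ways, we obtain
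\[\B(\nu;\I',\Gamma')+\E\|\hat y-DX\|^2=\rho_0+\E\|U\theta\|^2-c^4Qp+o(p).\]
Since $\E\|U\theta\|^2\le c^4Qp+o(p)$, this proves (a).

The error $\Gamma'\theta-\hat y$ is uncorrelated with $(\I')^{1/2}\theta+\zeta$, and $\E[(\Gamma'\theta-\hat y)\otimes\theta]=\Gamma'\Sigma$. Hence $\Gamma'\Sigma(\I')^{1/2}=\E[\hat y\otimes\zeta]$. Also $D(\I')^{1/2}=\E[DX\otimes\zeta]$. Thus (b) follows from (a) and Bessel's inequality for the coordinates of $\zeta$.

Let $\kappa=\max(c^2,\|U\|)$ and $O=\kappa^2-U^*U$. Then $0\le O\le\kappa^2$ and $\E\la\theta,O\theta\ra=o(p)$ by (a), so $\E\|O\theta\|^2=o(p)$. As $\|UP\|=\|(\widetilde L-D)\I P\|\le C\tau$, the identity $\kappa^2P\theta=PU^*U\theta+PO\theta$ gives the first bound in (c). For the second, put
\[\beta(\theta)=\Gamma'\theta-\E[\hat y|\theta]=(\Gamma'-D\I')\theta-\E[\hat y-DX|\theta].\]
We have $\E\|\beta(\theta)\|^2\le Cp$ and $\Gamma'\Sigma P=\E[\beta(\theta)\otimes P\theta]$. Therefore $\|\Gamma'\Sigma P\|_{tr}\le\E(\|\beta(\theta)\|\,\|P\theta\|)\le C\tau p$. $\Box$

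\medskip\noindent\textbf{Fifth step: the gain of nonlinear estimators.}
From now on, $(\I_1,\Gamma_1)$ is either of the two problems $(\I,\Gamma)$ and $(\I_T,\Gamma_T)$, and $\rho_1,\rho_1^L$ are its two values.

\begin{lemma}\label{gap}
For large $m$, $0\le\rho_1^L-\rho_1\le Cp^{1/3}$.
\end{lemma}
\textbf{Proof.} The first inequality is clear. Let $S$ attain $\rho^L_1$, and put $\kappa=\|U_S\|$. By \eqref{lower}, $\mathcal N(0,S)$ is nearly least favourable. Conditioning on $\theta$ in Lemma \ref{near}(a) gives $\E\|(U_S-U)\theta\|^2=o(p)$. Hence $\kappa\to c^2$ by \eqref{saddle}. It then follows from \eqref{saddle} that $\tr S=Qp$ and that $U_S^*U_S=\kappa^2$ on the range of $S$.

Let $u$ be a unit eigenvector of $S$ for the eigenvalue $s=\|S\|$, and let $z=(\I_1+\lambda)^{-1}u$. By \eqref{lambda}, $\|\Gamma_1z\|\le C$. Since $\Gamma_1=U_S(1+S\I_1)$,
\[C\kappa\ge\la U_Su,\Gamma_1z\ra=\kappa^2\la u,(1+s\I_1)(\I_1+\lambda)^{-1}u\ra\ge\kappa^2\min(s,1/\lambda).\]
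Hence $\|S\|\le C$ and $\|\Gamma_1\Sigma\|=\|U_SS\|\le C$. By Lemma \ref{near}(c) with a small fixed $\tau$, at least half of $\tr S$ is carried by the eigenspaces of $\I$ with eigenvalues larger than $\tau$. Their total dimension is $O(p)$. Consequently $\tr S^2\asymp p$ and $\tr S^3=O(p)$.

Under $\mathcal N(0,S)$, $\|\theta\|^2$ is a weighted sum of independent $\chi^2_1$ variables, with mean $Qp$ and variance $2\tr S^2$. By the Berry--Esseen inequality, its distribution function is within $O(p^{-1/2})$ of the normal one with the same mean and variance. Thus the variable $\eta=p^{-1/3}(Qp-\|\theta\|^2)$ falls in each of the intervals $[0,1]$ and $[1/3,2/3]$ with probability $\asymp p^{-1/6}$. Let $\chi_0$ be smooth, supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$, and put $\chi(\theta)=\chi_0(\eta)$. Since $\|\nabla\chi\|^2\le Cp^{1/3}1_{\{0\le\eta\le1\}}$,
\[\E\|\nabla\chi\|^2\le Cp^{1/3}\E\chi^2.\]
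Let $\nu$ be the prior with density $\chi^2/\E\chi^2$ with respect to $\mathcal N(0,S)$. It is supported in $\Theta$. With $e=\Gamma_1(\theta-\Sigma X)$, its Bayes risk is $\E_\nu\|e\|^2-\E_\nu\|\E_\nu[e|X]\|^2$. Under $\nu$, $\|U_S\theta\|^2=\kappa^2\|\theta\|^2\ge\kappa^2(Qp-p^{1/3})$, so
\[\E_\nu\|e\|^2\ge\rho_1^L-\kappa^2p^{1/3}.\]
Under the Gaussian prior, the law of $\theta$ given $X$ is $\mathcal N(\Sigma X,\Sigma)$. Gaussian integration by parts gives $\E[e\chi^2|X]=2\Gamma_1\Sigma\,\E[\chi\nabla\chi|X]$. By the Cauchy--Schwarz inequality,
\[\E_\nu\|\E_\nu[e|X]\|^2=\frac1{\E\chi^2}\,\E\,\frac{\|\E[e\chi^2|X]\|^2}{\E[\chi^2|X]}\le4\|\Gamma_1\Sigma\|^2\,\frac{\E\|\nabla\chi\|^2}{\E\chi^2}\le Cp^{1/3}.\qquad\Box\]

This lemma completes the proof of \eqref{second}. It also shows that the priors attaining $\rho_1$ are nearly least favourable.

\medskip\noindent\textbf{Sixth step: the derivative of the Bayes risk.}
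Fix $\tau\in\,]0,1[$. Below, the terms $o(\cdot)$ and the constants $C_\tau$ may depend on $\tau$, but the constants $C$ do not. Let $\Pi$ be the spectral projection of $\I_1$ on $[\tau,\infty[$, and let $\Pi^\perp=1-\Pi$. For large $m$, $\|\I\Pi^\perp\|\le2\tau$. For $|t|\le\tau/2$, put
\[M'=\lambda^{-1}\Pi M\Pi,\qquad\I(t)=\I_1-tM',\qquad d_m=\tr(DM'D^*).\]
Then $0\le M'\le\Pi\le\I_1/\tau$ and $0\le d_m\le Cp$.

\begin{lemma}\label{deriv}
Put $\B(t)=\B(\nu;\I(t),\Gamma_1)$. The expansion
\begin{equation}\label{slope}
\B(t)=\B(0)+t\,d_m+o(p|t|)
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(i)] $\nu$ is centered Gaussian and nearly least favourable for $(\I_1,\Gamma_1)$, and $t=t_m\to0$;
\item[(ii)] $\nu$ is a prior on $\Theta$ attaining $\rho_1$, and $|t|\le2p^{-3/5}$.
\end{itemize}
\end{lemma}
\textbf{Proof.} (i) Let $\Sigma_t$ be the posterior covariance and $W=(M')^{1/2}$. The resolvent identity gives
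\[\Sigma_t=\Sigma_0+t\,\Sigma_0W(1-tW\Sigma_0W)^{-1}W\Sigma_0.\]
Since $\I_1^{1/2}\Sigma_0\I_1^{1/2}\le1$, we have $\|W\Sigma_0W\|\le1/\tau$. Hence $\B(t)-\B(0)=t(1+o(1))\|\Gamma_1\Sigma_0W\|_{HS}^2$. By Lemma \ref{near}(b), $\|(\Gamma_1\Sigma_0-D)W\|_{HS}^2=o(p)$. This gives \eqref{slope}.

(ii) We first show that, for every fixed $j\ge1$,
\begin{equation}\label{smooth}
|\B^{(j)}(t)|\le C_{j,\tau}\,p^{5+j/2}\qquad\text{for }|t|\le\tau/2.
\end{equation}
Let $F=\I_1^{-1/2}M'\I_1^{-1/2}$ on the range of $\Pi$, and $F=0$ on its orthogonal complement. Put $\mu_t=(1-tF)^{1/2}\I_1^{1/2}\theta$. The problem with information $\I(t)$ is equivalent to the observation of $\widetilde X=\mu_t+\zeta$. Its likelihood ratio with respect to the white noise is $\Lambda_t=\exp(\la\widetilde X,\mu_t\ra-\|\mu_t\|^2/2)$. Only finitely many coordinates of $\mu_t$ depend on $t$. As $\|F\|\le1/\tau$ and $\|F\I_1^{1/2}\|\le\tau^{-1/2}$, we have $\|\mu_t^{(i)}\|\le C_{i,\tau}\sqrt p$ on $\Theta$ for $i\ge1$. Now
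\[\partial_t^i\log\Lambda_t=\la\widetilde X-\mu_t,\mu_t^{(i)}\ra-\frac12\sum_{0<k<i}\binom ik\la\mu_t^{(k)},\mu_t^{(i-k)}\ra.\]
Under the joint law of $(\theta,\widetilde X)$ at the parameter $t$, this variable is $O(p^{i/2})$ in every $L^r$, $r<\infty$. By the chain rule and H\"older's inequality, so is $A_i=\Lambda_t^{-1}\partial_t^i\Lambda_t$. Writing $\overline\Lambda_t=\int\Lambda_t\,d\nu$ and $\E_0$ for the expectation under the white noise, we have
\[\B(t)=\int\|\Gamma_1\theta\|^2d\nu-\E_0\Big[\overline\Lambda_t^{\,-1}\Big\|\int\Gamma_1\theta\,\Lambda_t\,d\nu\Big\|^2\Big].\]
The $j$-th derivative of the expression in brackets is $\overline\Lambda_t$ times a universal linear combination of the terms
\[\big\la\E[\Gamma_1\theta A_{i_1}|\widetilde X],\E[\Gamma_1\theta A_{i_2}|\widetilde X]\big\ra\prod_{k\ge3}\E[A_{i_k}|\widetilde X],\qquad\sum_ki_k=j.\]
Since $\|\Gamma_1\theta\|^2\le Cp^5$ on $\Theta$, H\"older's inequality bounds this derivative in $L^1(\E_0)$ by $C_{j,\tau}p^{5+j/2}$, uniformly in $t$. By Fubini's theorem, these bounds justify differentiation under $\E_0$, and \eqref{smooth} follows.

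Let $S=\int\theta\otimes\theta\,d\nu$, and let $\B^L(t)$ be the Bayes risk of $\mathcal N(0,S)$. A linear estimator has the same average risk under the two priors, so $\B\le\B^L$. By Lemma \ref{gap}, $\B^L(0)\le\rho_1^L\le\B(0)+Cp^{1/3}$, and $\mathcal N(0,S)$ is nearly least favourable. Case (i) therefore gives, for $t\to0$ of either sign,
\begin{equation}\label{onesided}
\B(t)-\B(0)\le t\,d_m+o(p|t|)+Cp^{1/3}.
\end{equation}

We combine \eqref{smooth} and \eqref{onesided} as in the Landau--Kolmogorov inequalities. Let $t_*=p^{-11/20}$. Since $\B$ is nondecreasing and $pt_*\ge p^{1/3}$, we have $0\le\B(t)-\B(0)\le Cpt_*$ on $[0,t_*]$. By \eqref{smooth} with $j=100$, $\B$ differs from its Taylor polynomial of degree $99$ at $0$ by at most $C_\tau(|t|/t_*)^{100}$. All norms on the polynomials of degree at most $99$ on $[0,1]$ are equivalent. Hence $|\B^{(j)}(0)|t_*^j\le C_\tau pt_*$ for $1\le j\le99$, and
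\[|\B(t)-\B(0)-t\B'(0)|\le C_\tau\,pt^2/t_*\qquad\text{for }|t|\le t_*.\]
For $|t|\le2p^{-3/5}$, the right-hand side is $o(p|t|)$. Finally, apply \eqref{onesided} at $t=\pm p^{-3/5}$, where $p^{1/3}=o(p|t|)$. We obtain $\pm(\B'(0)-d_m)\le o(p)$, which proves \eqref{slope}. $\Box$

\medskip\noindent\textbf{Seventh step: comparison of the two experiments.}
We shall prove that
\begin{equation}\label{key}
\begin{aligned}
\rho^L(T)-\rho^L(\infty)&=\tr(DMD^*)+o(\lambda p),\\
\rho(T)-\rho(\infty)&=\tr(DMD^*)+o(\lambda p).
\end{aligned}
\end{equation}
Along the indices for which $\lambda>p^{-3/5}$, the second formula follows from the first and Lemma \ref{gap}. For the second formula we may thus assume $\lambda\le p^{-3/5}$. The two are then proved by the same argument, which we write without the superscript $L$.

Let $(\I_2,\Gamma_2)$ be the other one of the two problems, with value $\rho_2$. Then $\I_2=\I_1-\varsigma M$, where $\varsigma=1$ if $\I_1=\I$ and $\varsigma=-1$ otherwise. Let $\nu$ attain $\rho_1$. Put
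\[t=(\varsigma-\sqrt\tau)\lambda,\qquad\lambda'=2\lambda/\sqrt\tau.\]
Since $M\ge0$, we have
\[\pm(\Pi M\Pi^\perp+\Pi^\perp M\Pi)\le\sqrt\tau\,\Pi M\Pi+\tau^{-1/2}\Pi^\perp M\Pi^\perp.\]
It follows that $\I_2\le\I(t)+\lambda'\Pi^\perp$. We remove the last term by contracting the prior. The operator
\[A=\Pi+\big(\I_1(\I_1+\lambda')^{-1}\big)^{1/2}\Pi^\perp\]
satisfies $0\le A\le1$, $A\I_2A\le\I(t)$ and $\|\I_1(1-A)\|\le\lambda'$. The image of $\nu$ under $A$ is an admissible prior for the second problem. Its Bayes risk is $\B(\nu;A\I_2A,\Gamma_2A)$. Let $\Sigma_t$ be the operator $\Sigma$ associated with $\nu$ and $\I(t)$, and let $\Xi=\Gamma_2A-\Gamma_1$. Monotonicity in the information gives
\begin{equation}\label{compare}
\rho_2\ge\tr\big((\Gamma_1+\Xi)\Sigma_t(\Gamma_1+\Xi)^*\big)\ge\B(t)+2\tr(\Gamma_1\Sigma_t\Xi^*).
\end{equation}

By \eqref{lambda}, $\|\Xi\|\le C\lambda'$. Also $\Xi\Pi=(\Gamma_2-\Gamma_1)\Pi$ has rank at most two, so $\|\Xi\Pi\|_{HS}\le\sqrt2\lambda$. By Lemma \ref{deriv}, $\nu$ is still nearly least favourable for $(\I(t),\Gamma_1)$. Since $\I(t)\ge\tau\Pi/2$, Lemma \ref{near}(b) and \eqref{Dbounds} give $\|\Gamma_1\Sigma_t\Pi\|_{HS}\le C\sqrt p$ for large $m$. Using also Lemma \ref{near}(c), we obtain
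\[|\tr(\Gamma_1\Sigma_t\Xi^*)|\le\|\Gamma_1\Sigma_t\Pi\|_{HS}\|\Xi\Pi\|_{HS}+\|\Gamma_1\Sigma_t\Pi^\perp\|_{tr}\|\Xi\|\le C\lambda\sqrt p+C\sqrt\tau\,\lambda p.\]
By \eqref{Dbounds} and \eqref{tail}, $|\lambda d_m-\tr(DMD^*)|\le(C\varpi(\tau)+o(1))\lambda p$. Inserting these bounds and \eqref{slope} into \eqref{compare} yields
\[\rho_2-\rho_1\ge\varsigma\,\tr(DMD^*)-\big(C\sqrt\tau+C\varpi(\tau)+o(1)\big)\lambda p.\]
This holds for both choices of $(\I_1,\Gamma_1)$. Letting $m\to\infty$ and then $\tau\to0$ proves \eqref{key}.

It remains to evaluate the trace. By \eqref{D} and \eqref{galerkin},
\[p^{-5}\tr(DMD^*)=\frac1m\int_0^1\min_{z\in\V_T}b(u_x-z,u_x-z)\,w(x)\,dx.\]
We have $u_x-I_Tu_x=-G_T\Phi_x+(1-I_T)J\phi_x$. The derivative of the last term has norm $O(\delta)=o(\delta\sqrt p)$. Lemma \ref{interp} therefore gives
\[p^{-5}\tr(DMD^*)=\frac{V_{K^*}\,p}{12m}\int_0^1\frac{\alpha w}H\delta_T^2+o\Big(\frac{\delta^2p}m\Big)=\frac2{45\pi c}\,p^{-2}\Big(\int_0^1q\,\delta_T^2+o(\delta^2)\Big).\]
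Since $p^{-5}\lambda p=C_0p^{-2}\delta^2$, formula \eqref{third} follows from \eqref{sigma}, \eqref{reduction} and \eqref{key}, for both $r_m$ and $r_m^L$. $\Box$

\subsection{Proof of Corollary \ref{design}.}
For the quantile design, $n\delta_T\to1/f^*$ uniformly. Hence $n^2\int q\delta_T^2\to(\int q^{1/3})^3$, and Theorem \ref{main} gives the upper bound in the first part.

Consider now any sequence of sets $T$ of $n$ points. Fix $x\in\,]0,1[$, and pass to a subsequence along which the proportion of the points in $[0,x]$ tends to some $\vartheta$. Let $T'$ be obtained by adding $x$ and the points $j/\lceil\epsilon n\rceil$, $0\le j\le\lceil\epsilon n\rceil$. Then $r_m(T)\ge r_m(T')$. The mesh of $T'$ is at most $1/(\epsilon n)$, so Theorem \ref{main} applies to it. If $\Delta$ is a union of $k$ cells of $T'$, then $\int_\Delta\delta_{T'}^{-1}=k$, and H\"older's inequality gives
\[\int_\Delta q\,\delta_{T'}^2\ge k^{-2}\Big(\int_\Delta q^{1/3}\Big)^3.\]
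Apply this to $[0,x]$ and $[x,1]$, and let $\epsilon\to0$ after $m\to\infty$. We obtain
\[\liminf m^{2/3}n^2\big(r_m(T)-r_m(\infty)\big)\ge\frac2{45\pi c}\Big(\int_0^1q^{1/3}\Big)^3\Big\{\frac{F^*(x)^3}{\vartheta^2}+\frac{(1-F^*(x))^3}{(1-\vartheta)^2}\Big\}.\]
The expression in braces is at least $1$, with equality only for $\vartheta=F^*(x)$. This proves the lower bound and the convergence of the empirical distributions.

In the second part, sufficiency follows from the first part. Conversely, suppose that along a subsequence $n=O(m^{1/3})$ and $r_{m,n}-r_m(\infty)=\epsilon_mm^{-4/3}$ with $\epsilon_m\to0$. Choose $n'\ge n$ such that $n'/m^{1/3}\to\infty$ and $\epsilon_m(n'/m^{1/3})^2\to0$. Since $r_{m,n'}\le r_{m,n}$, we get $r_{m,n'}-r_m(\infty)=o(m^{-2/3}(n')^{-2})$, which contradicts the first part. The proof for linear estimators is identical. $\Box$

\section*{Appendix}
The first lemma is a version, for a shrinking kernel, of the computation of Sacks and Ylvisaker \cite{SY}.

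\begin{lemma}[Interpolation error]\label{interp}
Suppose that (A)--(D) hold, that $h\to0$ and that $\delta/h\to0$. Uniformly in $u\in\V$, with $e=u-I_Tu$,
\[b(e,e)=\int_0^1\alpha\,(e')^2+o(\|e'\|^2).\]
Under (E), the same formula holds for $\min_{z\in\V_T}b(u-z,u-z)$. Moreover,
\[\int_0^1\!\!\int_0^1w(x)\alpha(t)\big((G_T\Phi_x)'(t)\big)^2dt\,dx=\frac{V_K}{12h}\int_0^1\frac{\alpha w}H\,\delta_T^2+o\Big(\frac{\delta^2}h\Big).\]
\end{lemma}
\textbf{Proof of Lemma \ref{interp}.}
Let $E_T$ be the operator of averaging over the cells, so that $e'=(1-E_T)u'$. Since $R_1$ is compact and $\alpha$ is continuous, $\|(1-E_T)R_1\|$ and $\|(1-E_T)\alpha E_T\|$ tend to zero. By \eqref{cov}, this gives the first formula. It also gives $|b(e,z)|\le o(1)\|e'\|\,\|z'\|$ for $z\in\V_T$. Under (E), $b(z,z)\asymp\|z'\|^2$, so $b(e-z,e-z)\ge b(e,e)-o(\|e'\|^2)$. This is the second assertion.

On a cell $\Delta$ with midpoint $\bar t$, we have $(G_TE_T\Phi_x)'(t)=(\bar t-t)E_T\Phi_x(t)$ and $\int_\Delta(\bar t-t)^2dt=|\Delta|^3/12$. Furthermore,
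\[\|\Phi_x\|\le Ch^{-1/2},\qquad\|\Phi_x-E_T\Phi_x\|\le\delta\|\Phi_x'\|=o(h^{-1/2}).\]
By \eqref{GT} and the continuity of $\alpha$, uniformly in $x$,
\[\int_0^1\alpha\,\big((G_T\Phi_x)'\big)^2=\frac1{12}\int_0^1\alpha\,\delta_T^2\,\Phi_x^2+o(\delta^2/h).\]
Finally, the change of variable $x=t+hs$ and \eqref{decay} show that $h\int w(x)\Phi_x(t)^2dx$ converges boundedly on $]0,1[$ to $V_Kw(t)/H(t)$. As $\delta_T\le\delta$, dominated convergence gives the last formula. $\Box$

\begin{lemma}[Norm of the bias operator]\label{norm}
The operator $U$ with the kernel \eqref{U} satisfies $\limsup\|U\|\le c^2$.
\end{lemma}
\textbf{Proof of Lemma \ref{norm}.}
Take finitely many continuous functions $\chi_i\ge0$ with $\sum_i\chi_i^2=1$, whose supports have diameter at most $\epsilon$. Choose a point $x_i$ in each support. The operator $\Psi_i$ with kernel $\psi^{[h_{x_i}]}$ has norm at most $\sup|\widehat\psi|=1$. Hence $\|\sum_i\chi_i\Psi_i\chi_i\|\le1$. The kernel of $-c^{-2}U-\sum_i\chi_i\Psi_i\chi_i$ is
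\[\Big(\sqrt{\frac{v(x)}{v(t)}}-\sum_i\chi_i(x)\chi_i(t)\Big)\psi^{[h_x]}(x,t)+\sum_i\chi_i(x)\chi_i(t)\big(\psi^{[h_x]}-\psi^{[h_{x_i}]}\big)(x,t).\]
In the first term, the factor in parentheses is continuous and vanishes on the diagonal. By \eqref{decay} and Schur's test, the norm of the corresponding operator tends to zero. In the second term, $\sum_i\chi_i(x)\chi_i(t)\le1$. By \eqref{refl} and Schur's test, its norm is at most
\[\int_{\mathbb R}\ \sup_{|x-x'|\le\epsilon}\Big|\frac1{H(x)}\psi\Big(\frac y{H(x)}\Big)-\frac1{H(x')}\psi\Big(\frac y{H(x')}\Big)\Big|\,dy.\]
This integral does not depend on $m$, and it tends to zero with $\epsilon$ by (D) and dominated convergence. $\Box$

\begin{thebibliography}{99}
\bibitem{Al} T. Allard (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.
\bibitem{Be} E. Belitser (2015). Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286.
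\bibitem{BBL} D. Benelmadani, K. Benhenni and S. Louhichi (2018). Trapezoidal rule and sampling designs for the nonparametric estimation of the regression function in models with correlated errors. arXiv:1806.04896.
\bibitem{BBL2} D. Benelmadani, K. Benhenni and S. Louhichi (2018). The reproducing kernel Hilbert space approach in nonparametric regression problems with correlated observations. arXiv:1809.03754.
\bibitem{BD} K. Benhenni and D. Degras (2011). Local polynomial regression based on functional data. arXiv:1107.4058.
\bibitem{BR} K. Benhenni and M. Rachdi (2007). Nonparametric estimation of average growth curve with general nonstationary error process. \emph{Comm. Statist. Theory Methods} 36.
\bibitem{BHH} M. Berger, P. Hermann and H. Holzmann (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.
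\bibitem{CY} T. T. Cai and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39.
\bibitem{DKS} H. Dette, M. Konstantinou and K. Schorning (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv:1812.05553.
\bibitem{Ef} S. Efromovich (2008). Optimal sequential design in a controlled non-parametric regression. \emph{Scand. J. Statist.} 35.
\bibitem{Fan} K. Fan (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39.
\bibitem{Ga} S. Gasparyan. Second order asymptotic efficiency for a Poisson process. arXiv:2006.13516.
\bibitem{GL} G. K. Golubev and B. Y. Levit (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5.
\bibitem{HaW} P. Hall and T. E. Wehrly (1991). A geometrical method for removing edge effects from kernel-type nonparametric regression estimators. \emph{J. Amer. Statist. Assoc.} 86.
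\bibitem{HW} J. D. Hart and T. E. Wehrly (1986). Kernel regression estimation using repeated measurements data. \emph{J. Amer. Statist. Assoc.} 81.
\bibitem{Pi} M. S. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16.
\bibitem{SY} J. Sacks and D. Ylvisaker (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37.
\end{thebibliography}
\end{document}
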